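\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,float}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[An elementary convergence proof for robust Q-learning]{An Elementary Convergence Proof for Q-Learning under Finite Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

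\begin{abstract}
Sester and Decker proved that their robust $Q$-learning algorithm for finite ambiguity sets converges almost surely to the robust optimal $Q$-function. We give a short proof of this theorem, under the same hypotheses, directly from the definitions. One scalar averaging lemma shows both that the empirical kernels are consistent and that the upper and lower limits of the iterates satisfy opposite Bellman inequalities. A telescoping sum then identifies both limits. The proof uses no stochastic approximation theorem, martingale convergence theorem, law of large numbers or fixed-point theorem, and it does not presuppose the dynamic programming principle.

\medskip
\noindent\textbf{Keywords:} Q-learning; robust Markov decision processes; almost sure convergence; comparison principle
\end{abstract}

\maketitle

\section{Introduction}

In a Markov decision problem, the value of an action depends on transition probabilities that a decision maker can seldom specify with confidence. A robust formulation admits several candidates for these probabilities and judges each policy by its worst outcome. \citet{SD} study the case of finitely many candidates, each available only as a simulator. Their $Q$-learning algorithm estimates the candidates, picks the one that currently looks worst, and learns from a new sample of it. Their main result, Theorem~3.1 of that paper, is that the iterates converge almost surely under the Robbins--Monro conditions.

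The algorithm is elementary, but its convergence proof rests on substantial theory. It imports a robust dynamic programming principle, compares the fixed points of the estimated and the true Bellman operators, and then checks the hypotheses of a general stochastic approximation lemma, in which the convergence argument itself takes place.

In this paper we avoid estimating the error $Q_t-Q^*$ at all. We consider instead the pointwise limits $\overline Q=\limsup_t Q_t$ and $\underline Q=\liminf_t Q_t$. Every entry of $Q_t$ is a running average, and a running average cannot, in the long run, leave the range of the conditional means of its inputs. For the robust Bellman operator $\Hc$, this yields
\[
\overline Q\leq\Hc\overline Q
\qquad\text{and}\qquad
\underline Q\geq\Hc\underline Q .
\]
By the first inequality the agent can secure at least $\overline Q$, and by the second nature can hold the agent to at most $\underline Q$. Hence $\overline Q\leq Q^*\leq\underline Q$, which is the theorem.

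\subsection{Our contribution}
We prove the theorem of \citet{SD} at full strength, with three simplifications that are summarized in Table~\ref{tbl:comparison}.
\begin{enumerate}
\item[1.)] All almost sure limits come from one scalar statement, Lemma~\ref{lem:average}, which serves for the empirical kernels and for the $Q$-values alike. The only probabilistic tools in its proof are the tower property and monotone convergence.
\item[2.)] We pass to the limit once. This replaces the induction over shrinking error bounds that lies behind the usual stochastic approximation results. The value functions of the estimated models do not appear.
\item[3.)] The limit is identified from the definition of the control problem, by Lemma~\ref{lem:compare}. We need not know beforehand that the Bellman equation has a solution.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
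\toprule
Task & \citet{SD} & This paper\\
\midrule
Consistency of the kernels & Lemma C.3: visit times and the strong law & Lemma~\ref{lem:average}\\
Effect of estimating the kernels & Lemmas C.1, C.2, C.4: empirical fixed points & Inequality \eqref{eq:selection}\\
Convergence of the recursion & Lemma C.5, from \citet{singh} & Lemma~\ref{lem:average}\\
Link to the control problem & Proposition 2.2, from \citet{NSS} & Lemma~\ref{lem:compare}\\
\bottomrule
\end{tabular}
\medskip
\caption{The ingredients of the two proofs. Everything in the last column is proved in Appendix~\ref{sec:proofs}.}
\label{tbl:comparison}
\end{table}

\subsection{Related work}
We know of no other proof for this algorithm. With a single candidate it is classical $Q$-learning, for which there are several. \citet{WD} use an auxiliary action-replay process. \citet{RA} give an elementary account of that argument; it relies on the Robbins--Monro theorem and Banach's fixed-point theorem, and iterates an error bound over blocks of time. \citet{JJS} and \citet{tsitsiklis} split off an averaged noise process and then confine the iterates to successively smaller sets. This pattern remains in use: see \citet{survey} for a recent treatment of the noise by martingale convergence, and \citet{CB} for a recent instance of the induction. Other approaches use differential equations \citep{BM} or the Robbins--Siegmund theorem \citep{zhang}, with additional conditions on the sampling.

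The closest earlier argument is that of \citet{tsitsiklis}, which also covers monotone operators. We borrow from it the process $W_t$ in Lemma~\ref{lem:average} and the idea of subtracting $W_t$ from the iterate. That argument starts from an operator with a unique fixed point, takes $W_t\to0$ from stochastic approximation theory, and proceeds by induction along sequences of upper and lower bounds. None of these three steps is needed here.

The devices that replace them come from other fields. Showing that upper and lower limits are sub- and supersolutions, and then comparing them, is the method of \citet{BS} for monotone numerical schemes. Deducing convergence from a summable series of weighted squares and slow variation is the idea behind the criterion of \citet{DEL} and the strong laws of \citet{lyons}; a similar lemma is used in optimization by \citet{AIS}. We carry out this step by taking cubes, a discrete form of an argument for Barbalat's lemma in control theory, compare \citet{tao}. Lemma~\ref{lem:compare} is the classical verification argument; see \citet[Section~6.2]{puterman} for one model, and \citet{iyengar} and \citet{NE} for robust dynamic programming. Our contribution is the proof obtained by combining these ideas.

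\subsection{Structure}
Section~\ref{sec:setting} defines the control problem, and Section~\ref{sec:algorithm} states the algorithm and the theorem. The two lemmas and the proof of the theorem are in Appendix~\ref{sec:proofs}.

\section{Setting and specification of the problem}\label{sec:setting}
Apart from notation, the framework is that of \citet[Section~2]{SD}.

\subsection{Setting}
Let $\X$ and $A$ be nonempty finite sets of states and actions, let $r:\X\times A\times\X\to\R$ be the reward function, and let $\alpha\in(0,1)$. We write $z=(x,a)$ for a state--action pair and $r(z,y)$ for $r(x,a,y)$, and we put $C_r:=\max|r|$. Inequalities and limits of functions are meant pointwise. Each pair $z$ carries an ambiguity set
\[
\mathcal P(z):=\bigl\{\PP^{(1)}(z),\dots,\PP^{(N)}(z)\bigr\}
\]
of probability measures on $\X$.

A policy is a sequence $\pi=(\pi_t)_{t\in\N_0}$ of maps $\pi_t:\X\to A$. Given $\pi$, nature chooses a measure $p_t(y)\in\mathcal P(y,\pi_t(y))$ for every time $t$ and state $y$. Such a choice defines a Markov chain $(X_t)_{t\in\N_0}$ with transition kernel $p_t$ at time $t$. Let $\mathfrak P_{x,\pi}$ be the set of the laws of these chains when $X_0=x$.

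\subsection{The optimization problem}
The robust value function and the robust optimal $Q$-function are
\begin{align}
V(x)&:=\sup_{\pi}\inf_{\PP\in\mathfrak P_{x,\pi}}
\E_\PP\Bigl[\sum_{t=0}^\infty\alpha^t r(X_t,\pi_t(X_t),X_{t+1})\Bigr],\label{eq:V}\\
Q^*(z)&:=\min_{1\leq k\leq N}\sum_{y\in\X}\PP^{(k)}(z)(y)\bigl(r(z,y)+\alpha V(y)\bigr).\label{eq:Qstar}
\end{align}
For $q:\X\times A\to\R$, define
\begin{equation}\label{eq:H}
\Hc^{(k)}q(z):=\sum_{y\in\X}\PP^{(k)}(z)(y)\Bigl(r(z,y)+\alpha\max_{b\in A}q(y,b)\Bigr),
\qquad
\Hc q:=\min_{1\leq k\leq N}\Hc^{(k)}q.
\end{equation}
The robust Bellman operator $\Hc$ is built from finite maxima, minima and sums with nonnegative weights. It is therefore continuous and monotone, the latter meaning that $q\leq q'$ implies $\Hc q\leq\Hc q'$.

\section{The robust $Q$-learning algorithm and its convergence}\label{sec:algorithm}

Algorithm~\ref{alg} is the algorithm of \citet{SD}. Its actions $a_t$ come from a behavior rule, which may use the whole history and independent randomization. We write $Z_t:=(X_t,a_t)$ for the pair visited at time $t$, and $X_{t+1}^{(k)}$ for the successor then drawn from candidate $k$. Given a deterministic sequence $(\widetilde\gamma_n)_{n\in\N_0}\subseteq[0,1]$, the visit counts and learning rates are
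\[
N_t(z):=\sum_{s<t}\one_{\{Z_s=z\}},
\qquad
\gamma_t(z):=\one_{\{Z_t=z\}}\,\widetilde\gamma_{N_t(z)}.
\]
If $N_t(z)\geq1$, the empirical kernels and mean rewards are
\begin{equation}\label{eq:empirical}
\PP_t^{(k)}(z)(y):=\frac1{N_t(z)}\sum_{s<t:\,Z_s=z}\one_{\{X_{s+1}^{(k)}=y\}},
\qquad
\bar r_t^{(k)}(z):=\frac1{N_t(z)}\sum_{s<t:\,Z_s=z}r\bigl(z,X_{s+1}^{(k)}\bigr).
\end{equation}
If $N_t(z)=0$, then $\PP_t^{(k)}(z)$ is a fixed probability measure $\nu(z)$, and $\bar r_t^{(k)}(z):=0$.

\begin{algorithm}[ht]
\caption{Robust $Q$-learning \citep{SD}}\label{alg}
Start from $X_0=x_0\in\X$ and any $Q_0:\X\times A\to\R$. For $t=0,1,\dots$:
\begin{enumerate}
\item[1.] Choose $a_t$ by the behavior rule.
\item[2.] Using a fixed tie-breaking rule, let $k_t^*$ be an index $k$ that minimizes the score
\[
S_t^{(k)}:=\bar r_t^{(k)}(Z_t)+\alpha\sum_{y\in\X}\PP_t^{(k)}(Z_t)(y)\max_{b\in A}Q_t(y,b).
\]
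\item[3.] For each $k$, draw a new independent sample $X_{t+1}^{(k)}\sim\PP^{(k)}(Z_t)$ and observe $r(Z_t,X_{t+1}^{(k)})$.
\item[4.] Set $X_{t+1}:=X_{t+1}^{(k_t^*)}$ and, for every $z\in\X\times A$,
\begin{equation}\label{eq:update}
\begin{aligned}
Q_{t+1}(z)&:=(1-\gamma_t(z))\,Q_t(z)+\gamma_t(z)\,T_{t+1},\\
\text{where}\quad T_{t+1}&:=r\bigl(Z_t,X_{t+1}^{(k_t^*)}\bigr)+\alpha\max_{b\in A}Q_t\bigl(X_{t+1}^{(k_t^*)},b\bigr).
\end{aligned}
\end{equation}
\end{enumerate}
\end{algorithm}

Let $\mathbf P$ be the law of the whole experiment. Let $\G_t$ be generated by all samples and randomizations up to and including the choice of $a_t$. Then $Z_t$, $N_t$, $Q_t$ and $k_t^*$ are $\G_t$-measurable, each $X_{t+1}^{(k)}$ is $\G_{t+1}$-measurable, and
\begin{equation}\label{eq:fresh}
\mathbf P\bigl(X_{t+1}^{(k)}=y\mid\G_t\bigr)=\PP^{(k)}(Z_t)(y),
\qquad y\in\X,\ 1\leq k\leq N.
\end{equation}

\begin{thm}[{\citealp[Theorem~3.1]{SD}}]\label{thm:main}
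Suppose that, for every $z\in\X\times A$,
\begin{equation}\label{eq:RM}
\sum_{t=0}^\infty\gamma_t(z)=\infty
\quad\text{and}\quad
\sum_{t=0}^\infty\gamma_t(z)^2<\infty
\qquad\mathbf P\text{-almost surely}.
\end{equation}
Then, $\mathbf P$-almost surely, $\lim_{t\to\infty}Q_t(z)=Q^*(z)$ for every $z\in\X\times A$.
\end{thm}

The proof is in Appendix~\ref{subsec:proof}. The following remarks describe its scope and are not used in it.

\begin{rem}[Other sampling schemes]
The proof never uses that the state in $Z_{t+1}$ is the selected successor. It therefore covers every $\G_t$-measurable choice of the queried pair $Z_t$ satisfying \eqref{eq:RM}, including the generative queries of \citet[Remark~3.5]{SD}. The samples enter only through \eqref{eq:fresh}, so the $N$ draws of one iteration may also be dependent.
\end{rem}

\begin{rem}[Limits of the method]
We use that the targets $T_{t+1}$ are bounded and that $\Hc$ is monotone. Both properties hold automatically in Theorem~\ref{thm:main}. The general theorems of \citet{JJS} and \citet{tsitsiklis} also allow unbounded noise and contractions that are not monotone, and we do not reprove them in that generality. The finite-sample certificate of \citet[Theorem~3.7]{SD} is a separate result and is not treated here.
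\end{rem}

\appendix
\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Auxiliary results}
The first lemma bounds a running average by the conditional means of its inputs.

\begin{lem}[Averaging]\label{lem:average}
Let $(\G_t)_{t\in\N_0}$ be a filtration on a probability space. Let $\beta_t\in[0,1]$ be $\G_t$-measurable, with $\sum_t\beta_t=\infty$ almost surely and $\E[\sum_t\beta_t^2]<\infty$. Let $F_{t+1}$ be $\G_{t+1}$-measurable and bounded by a constant independent of $t$, and put $m_t:=\E[F_{t+1}\mid\G_t]$. If $Y_0\in\R$ and
\[
Y_{t+1}=(1-\beta_t)Y_t+\beta_tF_{t+1},\qquad t\in\N_0,
\]
then, almost surely,
\[
\liminf_{t\to\infty,\ \beta_t>0}m_t
\;\leq\;\liminf_{t\to\infty}Y_t
\;\leq\;\limsup_{t\to\infty}Y_t
\;\leq\;\limsup_{t\to\infty,\ \beta_t>0}m_t.
\]
\end{lem}

\begin{proof}
After rescaling, we may assume $|F_{t+1}-m_t|\leq1$. Define the averaged noise by
\[
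W_0:=0,\qquad W_{t+1}:=(1-\beta_t)W_t+\beta_t(F_{t+1}-m_t).
\]
Then $W_t$ is $\G_t$-measurable and $|W_t|\leq1$. The increment $D_t:=W_{t+1}-W_t$ satisfies $|D_t|\leq2\beta_t$ and $\E[D_t\mid\G_t]=-\beta_tW_t$. Expanding $(W_t+D_t)^2$ gives
\[
\E[W_{t+1}^2]\leq\E[W_t^2]-2\,\E[\beta_tW_t^2]+4\,\E[\beta_t^2].
\]
Summing over $t$, we obtain $\E[\sum_t\beta_tW_t^2]\leq2\,\E[\sum_t\beta_t^2]<\infty$. Hence almost every outcome satisfies
\begin{equation}\label{eq:series}
\sum_t\beta_tW_t^2<\infty,\qquad\sum_t\beta_t^2<\infty,\qquad\sum_t\beta_t=\infty.
\end{equation}
Fix such an outcome. The increments of $W_t^3$ are absolutely summable, because
\[
|W_{t+1}^3-W_t^3|=\bigl|3W_t^2D_t+(W_{t+1}+2W_t)D_t^2\bigr|\leq6\beta_tW_t^2+12\beta_t^2.
\]
Thus $W_t^3$ converges, and so does $W_t$. By the first and third relations in \eqref{eq:series}, the limit is $0$.

Now let $c>\limsup_{t\to\infty,\,\beta_t>0}m_t$, and choose $s$ such that $\beta_t(m_t-c)\leq0$ for all $t\geq s$. For these $t$, the difference $U_t:=Y_t-W_t-c$ satisfies
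\[
U_{t+1}=(1-\beta_t)U_t+\beta_t(m_t-c)\leq(1-\beta_t)U_t.
\]
Therefore $U_t\leq U_s\prod_{j=s}^{t-1}(1-\beta_j)$, and the product tends to $0$ since $\sum_j\beta_j=\infty$. Together with $W_t\to0$, this gives $\limsup_tY_t\leq c$ and proves the upper bound. The lower bound follows by changing signs.
\end{proof}

The second lemma turns a Bellman inequality into a bound on $Q^*$.

\begin{lem}[Comparison]\label{lem:compare}
Let $q:\X\times A\to\R$.
\begin{itemize}
\item[(i)] If $q\leq\Hc q$, then $q\leq Q^*$.
\item[(ii)] If $q\geq\Hc q$, then $q\geq Q^*$.
\end{itemize}
\end{lem}

\begin{proof}
Put $v:=\max_{b\in A}q(\cdot,b)$. Replacing $V$ by $v$ in \eqref{eq:Qstar} turns $Q^*$ into $\Hc q$. It therefore suffices to show $v\leq V$ in case~(i) and $v\geq V$ in case~(ii). For a policy $\pi$, write $r_t:=r(X_t,\pi_t(X_t),X_{t+1})$. Since $r$ and $v$ are bounded and $\alpha<1$, telescoping gives, for all $x\in\X$ and $\PP\in\mathfrak P_{x,\pi}$,
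\begin{equation}\label{eq:telescope}
\E_\PP\Bigl[\sum_{t=0}^\infty\alpha^tr_t\Bigr]-v(x)
=\sum_{t=0}^\infty\alpha^t\,\E_\PP\bigl[r_t+\alpha v(X_{t+1})-v(X_t)\bigr].
\end{equation}

(i) Let $\pi_t(y)$ maximize $q(y,\cdot)$ for all $t$ and $y$. For every $\PP\in\mathfrak P_{x,\pi}$,
\[
\E_\PP[r_t+\alpha v(X_{t+1})\mid X_t]\geq\Hc q(X_t,\pi_t(X_t))\geq q(X_t,\pi_t(X_t))=v(X_t).
\]
So \eqref{eq:telescope} is nonnegative for this $\pi$ and every $\PP$, and \eqref{eq:V} gives $V(x)\geq v(x)$.

(ii) Let $\pi$ be arbitrary, and let $p_t(y)$ be a candidate attaining the minimum in $\Hc q(y,\pi_t(y))$. Under the resulting law $\PP\in\mathfrak P_{x,\pi}$,
\[
\E_\PP[r_t+\alpha v(X_{t+1})\mid X_t]=\Hc q(X_t,\pi_t(X_t))\leq q(X_t,\pi_t(X_t))\leq v(X_t).
\]
So for every $\pi$ some $\PP$ makes \eqref{eq:telescope} nonpositive, and \eqref{eq:V} gives $V(x)\leq v(x)$.
\end{proof}

\subsection{Proof of the result from Section~\ref{sec:algorithm}}\label{subsec:proof}

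\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B:=\max\{\max|Q_0|,\,C_r/(1-\alpha)\}$, so that $C_r+\alpha B\leq B$. By induction, \eqref{eq:update} gives $|Q_t|\leq B$ and $|T_{t+1}|\leq B$ for all $t$. In particular, $\overline Q:=\limsup_tQ_t$ and $\underline Q:=\liminf_tQ_t$ are finite.

Fix a pair $z$. By \eqref{eq:RM}, it is almost surely visited infinitely often. Hence $\sum_t\gamma_t(z)^2$ almost surely equals the constant $\sum_n\widetilde\gamma_n^2$. This constant is finite by \eqref{eq:RM}, so $\E_{\mathbf P}[\sum_t\gamma_t(z)^2]<\infty$.

\medskip\noindent\emph{Step 1: the empirical kernels.}
Fix $k$ and $y$. By \eqref{eq:empirical}, the sequence $Y_t=\PP_t^{(k)}(z)(y)$ obeys the recursion of Lemma~\ref{lem:average} with
\[
\beta_t=\frac{\one_{\{Z_t=z\}}}{N_t(z)+1},\qquad F_{t+1}=\one_{\{X_{t+1}^{(k)}=y\}}.
\]
The nonzero weights are almost surely $1,\frac12,\frac13,\dots$, so the lemma applies. By \eqref{eq:fresh}, the conditional mean of $F_{t+1}$ equals $\PP^{(k)}(z)(y)$ whenever $\beta_t>0$. Thus, almost surely,
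\[
\eta_t:=\max_{1\leq k\leq N}\sum_{y\in\X}\bigl|\PP_t^{(k)}(z)(y)-\PP^{(k)}(z)(y)\bigr|\longrightarrow0.
\]

\medskip\noindent\emph{Step 2: the $Q$-values.}
Since $Z_t$, $Q_t$ and $k_t^*$ are $\G_t$-measurable, \eqref{eq:fresh} gives
\[
m_t:=\E_{\mathbf P}[T_{t+1}\mid\G_t]=\Hc^{(k_t^*)}Q_t(Z_t).
\]
Suppose that $Z_t=z$ and $N_t(z)\geq1$. By \eqref{eq:empirical}, we have $\bar r_t^{(k)}(z)=\sum_y\PP_t^{(k)}(z)(y)\,r(z,y)$. So the score $S_t^{(k)}$ is $\Hc^{(k)}Q_t(z)$ with $\PP_t^{(k)}$ in place of $\PP^{(k)}$, and the two differ by at most $B\eta_t$. As $k_t^*$ minimizes the score,
\begin{equation}\label{eq:selection}
\Hc Q_t(z)\leq m_t\leq\min_kS_t^{(k)}+B\eta_t\leq\Hc Q_t(z)+2B\eta_t.
\end{equation}
Hence $m_t-\Hc Q_t(z)\to0$ along the times with $\gamma_t(z)>0$. Apply Lemma~\ref{lem:average} to \eqref{eq:update}, with $\beta_t=\gamma_t(z)$ and $F_{t+1}=T_{t+1}$. It follows that, almost surely,
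\begin{equation}\label{eq:sandwich}
\liminf_{t\to\infty}\Hc Q_t(z)\leq\underline Q(z)\leq\overline Q(z)\leq\limsup_{t\to\infty}\Hc Q_t(z).
\end{equation}

\medskip\noindent\emph{Step 3: comparison.}
Fix an outcome for which \eqref{eq:sandwich} holds at each of the finitely many pairs. For $\varepsilon>0$ and all large $t$, we have $\underline Q-\varepsilon\leq Q_t\leq\overline Q+\varepsilon$. Monotonicity of $\Hc$ and \eqref{eq:sandwich} then give $\Hc(\underline Q-\varepsilon)\leq\underline Q$ and $\overline Q\leq\Hc(\overline Q+\varepsilon)$. Letting $\varepsilon\downarrow0$, we obtain
\[
\Hc\underline Q\leq\underline Q\qquad\text{and}\qquad\overline Q\leq\Hc\overline Q.
\]
Lemma~\ref{lem:compare} yields $\overline Q\leq Q^*\leq\underline Q$, that is, $Q_t\to Q^*$.
\end{proof}

\end{document}
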